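\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newenvironment{proof}{\emph{Proof.}}{\hfill $\square$ \\}
\newtheorem{example}[thm]{Example}
\renewcommand\labelenumi{(\roman{enumi})}
\renewcommand\theenumi\labelenumi
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\begin{frontmatter}

\title{A Lie Bracket Obstruction to\\ Flatness-Preserving Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Discrete-time flatness can be used for a continuous-time plant only after a flat sampled-data model has been found. We show that a flat plant need not have such a model on its state space, and that no fixed number of additional states repairs this. We consider, locally around an equilibrium and for small sampling times, all smooth one-step discretizations that are consistent for piecewise constant inputs, possibly with $e$ auxiliary states. If such a discretization of an analytic system is flat, with backward-shifts allowed, or merely linearizable by a regular dynamic feedback, then the Lie brackets of the input vector fields at different input values satisfy many linear relations. Continuous-time flatness does not imply these relations. For all $m\geq2$ and $e\geq0$, we construct a rational system with $m$ inputs, whose flat output consists of state variables, that has no such discretization with at most $e$ auxiliary states. These systems are not control-affine, and their dimension grows with $m$ and $e$. For $e=0$ we also give a polynomial example with seven states and two inputs. It belongs to a family of flat systems in which we determine exactly the members that have a flat discretization without auxiliary states.
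\end{abstract}

\end{frontmatter}

\section{Introduction}

The trajectories of a flat control system can be written in terms of freely assignable functions and finitely many of their derivatives. This property, introduced by Fliess, L\'evine, Martin and Rouchon \cite{FLMR}, is the basis of many methods for motion planning and tracking. Since controllers are implemented digitally, one would like to carry out the same designs on a sampled-data model.

For discrete-time systems, derivatives are replaced by shifts. Allowing only forward-shifts gives forward-flatness, while the general notion of \cite{DKS,GM} admits backward-shifts as well. Linearizability by a dynamic feedback that need not be endogenous is studied in \cite{AM}. Forward-flatness can be checked by the test of \cite{KDS} or by the dual test of Kolar, Schrotshamer and Sch\"oberl \cite{KSS}. A test for backward-flatness is given in \cite{SKS}, and algebraic conditions for the general notion in \cite{Kaldmae}.

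All these results start from a discrete-time model, and the choice of that model matters. Exact sampling can already destroy static feedback linearizability \cite{GK,AJLMS}, although a suitable approximate discretization preserves it \cite{JBM}. The VTOL model in \cite{KSS} is forward-flat because the Euler method is applied in well-chosen coordinates. That procedure is due to Diwold, Kolar and Sch\"oberl \cite{Crane} and works for systems with a structurally flat triangular form. Their implicit variant \cite{Implicit} produces models that are flat but not necessarily forward-flat. Jindal, Nicolau, Mart\'in de Diego and Banavar \cite{JNMB} treat general dynamic feedback linearizable systems, but they discretize a dynamic extension, which has different states and inputs. These works, which are the closest to ours, leave a basic question open: does every flat system have a flat discretization?

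We show that the answer is negative. For all $m\geq2$ and $e\geq0$ we construct a flat rational system with $m$ inputs for which no smooth consistent discretization with at most $e$ auxiliary states is flat near the equilibrium when the sampling time is small (Theorem~\ref{thm:main}). Neither backward-shifts nor a regular dynamic feedback of any dimension helps. No bound is imposed on the number of shifts, and the flat outputs may depend on the sampling time in an arbitrary way. For $e=0$, seven states and two inputs suffice (Theorem~\ref{thm:family}).

The reason is that the input of a sampled system jumps. A discrete-time parameterization therefore relates the input vector fields at \emph{different} input values, whereas a continuous-time parameterization involves a single input value and its derivatives. To obtain these relations, we differentiate the system equations with respect to both the earliest and the latest shift that occur in a parameterization. Differentiation with respect to the highest derivative goes back to Hilbert \cite{Hilbert} and leads to the ruled manifold criterion \cite{Rouchon,Sluis}. The highest forward-shift is used in this way in \cite{KSD}, and the vector fields that appear below are of the kind used in the accessibility theory of \cite{JS}. The new point is a count of the resulting relations which is independent of the order of the parameterization and survives the limit of vanishing sampling time.

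The scope of the result is as follows. Flatness is understood with time-invariant maps around an equilibrium, as in \cite{KSS,DKS}. Consistency refers to the original inputs, without a restriction on their rate of change. Our systems are not affine in one of the inputs. Finally, the system depends on $e$ and has more than $e$ states, so multistep methods that store complete past states are not covered.

Section~\ref{sec:notation} collects some facts on power series, and Section~\ref{sec:flat} defines the discretizations under consideration. Section~\ref{sec:shifts} studies the extreme shifts of a parameterization. The obstruction and the main result are proved in Section~\ref{sec:main}, and Section~\ref{sec:examples} is devoted to the examples with seven states.

\section{Notation and Preliminaries}\label{sec:notation}

We write $\partial_{x}a$ for a Jacobian matrix and $[a,b]=(\partial_{x}b)a-(\partial_{x}a)b$ for the Lie bracket. Parameters on which the vector fields depend are held fixed in a bracket. The symbol $O(T^{k})$ stands for $T^{k}$ times a function that is smooth in all variables, including at $T=0$. Such expansions may be differentiated.

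Formal power series form an integral domain. The \emph{formal rank} of a smooth matrix function at a point is the rank of its Taylor series over the quotient field. Equivalently, it is the largest order of a minor whose Taylor series is not zero.

\begin{lem}\label{lem:formal}
The following holds.
\begin{enumerate}
\item Let $M(z,T)$ be smooth and $(z_{\kappa},T_{\kappa})\rightarrow(z_{*},0)$. If each $M(\cdot,T_{\kappa})$ has formal rank at most $\rho$ at $z_{\kappa}$, then $M(\cdot,0)$ has formal rank at most $\rho$ at $z_{*}$.
\item If an analytic matrix function on a connected open set has formal rank at most $\rho$ at one point, then its rank is at most $\rho$ everywhere.
\item If the Jacobian of a smooth map $z=\Phi(y)$ has formal rank $\dim(z)$ at $y_{*}$, then substitution of $\Phi$ is injective on formal power series at $\Phi(y_{*})$. In particular, it preserves formal ranks.
\end{enumerate}
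\end{lem}

\begin{proof}
In (i), all $z$-derivatives of the minors of order $\rho+1$ vanish at $(z_{\kappa},T_{\kappa})$, and hence at the limit point. Item (ii) is the identity theorem. For (iii), let $H\neq0$ be a series of least order with $H\circ\Phi=0$. Its constant term is zero. The chain rule and the rank assumption give $(\partial_{z}H)\circ\Phi=0$. Some partial derivative of $H$ is nonzero and of smaller order, which is a contradiction.
\end{proof}

In Section~\ref{sec:examples} we also use the main theorem of elimination theory, see \cite[Theorem II.4.9]{Hartshorne}, in the following form. Consider finitely many polynomial equations in $(c,a,b)$ with rational coefficients, each homogeneous in the vector $a$ and in the vector $b$. Then there are polynomials $\Psi_{l}(c)$ with rational coefficients such that, over every algebraically closed field of characteristic zero, a solution with $a\neq0$ and $b\neq0$ exists if and only if all $\Psi_{l}(c)$ vanish.

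\section{Flatness and Discretizations}\label{sec:flat}

We consider continuous-time systems
\begin{equation}
\dot{x}=f(x,u)\,,\label{eq:cont}
\end{equation}
where $f$ is analytic on a product $\mathcal{X}\times\mathcal{U}\subset\mathbb{R}^{n}\times\mathbb{R}^{m}$ of connected open sets and $f(x_{*},u_{*})=0$. The system is flat around this equilibrium if there is an $m$-tuple $y$ of smooth functions of $x$, $u$ and finitely many derivatives of $u$ such that, near the constant trajectory, $x$ and $u$ are smooth functions of $y$ and finitely many of its derivatives. It is $x$-flat if $y$ can be chosen as a function of $x$.

A smooth submersive discrete-time system
\begin{equation}
z^{+}=F(z,u)\label{eq:disc}
\end{equation}
is flat around an equilibrium $(z_{*},u_{*})$ if its trajectories near the equilibrium correspond one-to-one to arbitrary sequences $y(k)\in\mathbb{R}^{m}$ near a constant sequence. Both directions of the correspondence must be given by smooth time-invariant maps that involve finitely many forward- and backward-shifts \cite{DKS}. We need only the following consequence, in which $\dim(y)$ is arbitrary.

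\begin{defn}\label{def:param}
The system (\ref{eq:disc}) is \emph{parameterizable} around $(z_{*},u_{*})$ if there is a smooth map $\Phi$ with $\Phi(y_{*},\ldots,y_{*})=(z_{*},u_{*})$ such that
\begin{equation}
(z(k),u(k))=\Phi(y(k),\ldots,y(k+r))\label{eq:param}
\end{equation}
solves (\ref{eq:disc}) for every sequence $y$ near $y_{*}$, and such that for every $\ell\geq1$ the Jacobian of
\begin{equation}
(z(0),u(0),\ldots,u(\ell-1))\label{eq:piece}
\end{equation}
with respect to the $y(k)$ has formal rank $\dim(z)+\ell m$ at the constant sequence $y_{*}$.
\end{defn}

Consider also a dynamic feedback whose closed loop has an equilibrium over $(z_{*},u_{*})$. We call it \emph{regular} if, for every $\ell$, the Jacobian of (\ref{eq:piece}) with respect to the initial state and the inputs of the closed loop has formal rank $\dim(z)+\ell m$ there. For analytic data, this is the usual requirement that the feedback imposes no relation on the state and the inputs of the plant.

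\begin{lem}\label{lem:param}
The system (\ref{eq:disc}) is parameterizable if it is flat, or if a regular dynamic feedback makes it static feedback linearizable around the equilibrium.
\end{lem}

\begin{proof}
For a flat system, a shift of the time index of $y$ brings the parameterization into the form (\ref{eq:param}). By submersivity, the data (\ref{eq:piece}) can be extended smoothly to a longer piece of a trajectory. Evaluating the flat output on it gives a smooth right inverse of the map from $y$ to (\ref{eq:piece}), so this map is a submersion. In the second case, we apply this argument to the closed loop, which is flat. The rank condition then follows from regularity and Lemma~\ref{lem:formal}(iii).
\end{proof}

\begin{defn}\label{def:disc}
A \emph{discretization of (\ref{eq:cont}) with $e$ auxiliary states} is a family of systems
\begin{equation}
\begin{aligned}x^{+} & =x+Tf(x,u)+T^{2}g(x,\xi,u,T)\\
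\xi^{+} & =\psi(x,\xi,u,T)
\end{aligned}
\label{eq:scheme}
\end{equation}
with state $z=(x,\xi)\in\mathbb{R}^{n+e}$, where $g$ and $\psi$ are smooth near $(x_{*},\xi_{*},u_{*},0)$ and $\psi(x_{*},\xi_{*},u_{*},0)=\xi_{*}$. The discretization is called flat (parameterizable) if there are positive sampling times $T_{\kappa}\rightarrow0$ and corresponding equilibria converging to $(x_{*},\xi_{*},u_{*})$ around which (\ref{eq:scheme}) is flat (parameterizable).
\end{defn}

The first equation of (\ref{eq:scheme}) says only that one step agrees with the flow for a constant input up to $O(T^{2})$. With $e=0$, the definition contains the exact discretization and all consistent explicit or implicit Runge--Kutta and splitting methods, applied after arbitrary state and input transformations. Auxiliary states allow the correction $g$ to use, for example, stored past inputs.

The flatness requirement in Definition~\ref{def:disc} is deliberately weak. If a discretization is not parameterizable, then there are $T_{0}>0$ and a neighborhood of $(x_{*},\xi_{*},u_{*})$ with the following property. For $0<T<T_{0}$, the system (\ref{eq:scheme}) is neither flat nor linearizable by a regular dynamic feedback around any equilibrium in this neighborhood.

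\section{Extreme Shifts of a Parameterization}\label{sec:shifts}

Let (\ref{eq:disc}) be parameterizable. We replace $z(k)$ and $u(k)$ in (\ref{eq:param}) by their Taylor series at the constant sequence. They then belong to the ring of formal power series that involve finitely many of the variables $y^{j}(k)-y_{*}^{j}$, $k\in\mathbb{Z}$. This ring is an integral domain, and we denote its quotient field by $\mathcal{K}$.

The series $u(0)$ is not constant. Among the variables that occur in it, choose $s_{0}$ with the smallest and $t_{0}$ with the largest time index. Let $s_{k}$ and $t_{k}$ be their $k$-th shifts. By time-invariance,
\begin{equation}
\begin{aligned}\partial_{t_{p}}u(p) & \neq0\,, & \quad\partial_{t_{p}}u(k) & =0\quad\text{for }k<p\,,\\
\partial_{s_{q}}u(q) & \neq0\,, & \partial_{s_{q}}u(k) & =0\quad\text{for }k>q\,.
\end{aligned}
\label{eq:extreme}
\end{equation}
The next lemma transfers these properties to the state, with a delay that does not depend on the order $r$.

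\begin{lem}\label{lem:extreme}
Assume that, at the equilibrium, the Jacobian of the $(e+1)$-step map of (\ref{eq:disc}) with respect to the initial state has rank at least $\dim(z)-e$. Then
\[
\begin{aligned}\partial_{t_{p}}z(k) & =0\quad\text{for }k\leq p\,,\\
\partial_{s_{q}}z(k) & =0\quad\text{for }k>q+e\,.
\end{aligned}
\]
\end{lem}

\begin{proof}
By (\ref{eq:param}), the series $z(k)$ does not involve $t_{p}$ if $k$ is sufficiently negative. By (\ref{eq:disc}) and (\ref{eq:extreme}), this property propagates up to $k=p$.

For the second claim, suppose that the largest $\bar{k}$ with $\partial_{s_{0}}z(\bar{k})\neq0$ exceeds $e$. Put
\[
b_{j}=\partial_{s_{j-\bar{k}}}z(0)\,,\quad j=0,\ldots,e\,.
\]
Let $A_{k}$ be the Jacobian of the $k$-step map with respect to the initial state, evaluated at $(z(0),u(0),\ldots,u(k-1))$. Since $j-\bar{k}<0$, the inputs $u(0),u(1),\ldots$ do not involve $s_{j-\bar{k}}$. Hence
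\[
A_{k}b_{j}=\partial_{s_{j-\bar{k}}}z(k)\,,\quad k\geq0\,.
\]
The right-hand side is a shift of $\partial_{s_{0}}z(\bar{k}+k-j)$. It is nonzero for $k=j$ and zero for $k>j$. Applying $A_{j}$ to a linear relation whose last nonzero term is a multiple of $b_{j}$ shows that no such relation exists. Thus $b_{0},\ldots,b_{e}$ are linearly independent over $\mathcal{K}$. They all lie in the kernel of $A_{e+1}$, which has dimension at most $e$. This is a contradiction.
\end{proof}

For a discretization (\ref{eq:scheme}), the assumption of Lemma~\ref{lem:extreme} holds for small $T$, because $x(e+1)=x(0)+O(T)$.

\section{An Obstruction to Flat Discretizations}\label{sec:main}

We first derive a condition on $f$ which every parameterizable discretization enforces. Then we construct flat systems that violate it.

\subsection{The Bracket Condition}

For input values $u_{0},\ldots,u_{\ell-1}\in\mathcal{U}$, define the vector fields
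\[
f_{i}=f(\cdot,u_{i})\,,\qquad\gamma_{i\mu}=\partial_{u^{\mu}}f(\cdot,u_{i})
\]
on $\mathcal{X}$. We consider the $m^{2}\binom{\ell}{2}$ brackets
\begin{equation}
[\gamma_{i\mu},\gamma_{j\nu}]\,,\quad0\leq i<j<\ell\,,\quad1\leq\mu,\nu\leq m\,.\label{eq:brackets}
\end{equation}

\begin{thm}\label{thm:obstruction}
Suppose that the analytic system (\ref{eq:cont}) has a parameterizable discretization with $e$ auxiliary states, and let $\ell>e$. Then, at every $x\in\mathcal{X}$ and for all $u_{0},\ldots,u_{\ell-1}\in\mathcal{U}$, the vectors (\ref{eq:brackets}) satisfy at least
\begin{equation}
\binom{\ell-e}{2}-\ell m(m+2e+1)\label{eq:count}
\end{equation}
independent linear relations.
\end{thm}

\begin{proof}
\emph{Step 1: Expansion of the $\ell$-step map.} Start (\ref{eq:scheme}) at time $i<\ell$ in the state $(x_{i},\xi_{i})$, and let
\[
X_{i}(x_{i},\xi_{i},u_{i},\ldots,u_{\ell-1},T)
\]
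be the value of $x$ at time $\ell$. With all summation indices below $\ell$ and all functions evaluated at $x_{i}$, iteration of (\ref{eq:scheme}) gives
\begin{multline*}
X_{i}=x_{i}+T\sum_{k\geq i}f_{k}+T^{2}\sum_{k>k'\geq i}(\partial_{x}f_{k})f_{k'}\\
+T^{2}R_{i}+O(T^{3})\,.
\end{multline*}
Here
\[
R_{i}(x,\xi_{i},u_{i},\ldots,u_{\ell-1})=\sum_{k\geq i}g(x,\xi_{k},u_{k},0)\,,
\]
where $\xi_{k+1}=\psi(x,\xi_{k},u_{k},0)$ for $k\geq i$.

For small $T$, the equation $x=X_{i}$ can be solved for $x_{i}=x-T\sum_{k\geq i}f_{k}(x)+O(T^{2})$. We substitute this solution into $T^{-1}\partial_{u_{i}^{\mu}}X_{i}$ and obtain smooth functions
\[
G_{i\mu}(x,\xi_{i},u_{i},\ldots,u_{\ell-1},T)
\]
of the \emph{terminal} value $x$. Their expansion is
\begin{multline*}
G_{i\mu}=\gamma_{i\mu}+T\Bigl(\sum_{k>i}[\gamma_{i\mu},f_{k}]-(\partial_{x}\gamma_{i\mu})f_{i}\\
+\partial_{u_{i}^{\mu}}R_{i}\Bigr)+O(T^{2})\,.
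\end{multline*}
For $j>i$, the vector $C_{i\mu j\nu}=T^{-1}\partial_{u_{j}^{\nu}}G_{i\mu}$ is therefore smooth up to $T=0$, with
\begin{equation}
C_{i\mu j\nu}=[\gamma_{i\mu},\gamma_{j\nu}]+\partial_{u_{i}^{\mu}}\partial_{u_{j}^{\nu}}R_{i}+O(T)\,.\label{eq:C}
\end{equation}
We express the terminal value $x$ and all $\xi_{i}$ by $T$ and the data $Z=(x_{0},\xi_{0},u_{0},\ldots,u_{\ell-1})$. The vectors (\ref{eq:C}) then form the columns of a smooth matrix $C(Z,T)$.

We have $\partial_{u_{j}^{\nu}}R_{i}=\partial_{u_{j}^{\nu}}R_{j}$, and the right-hand side depends on $u_{i}$ only through $\xi_{j}$. So the second term in (\ref{eq:C}) is a linear combination, with smooth coefficients, of the $e$ vectors $\partial_{\xi_{j}^{\alpha}}\partial_{u_{j}^{\nu}}R_{j}$. These vectors do not depend on $i$ or $\mu$. Consequently,
\begin{equation}
C(Z,0)=B+D\,,\label{eq:BD}
\end{equation}
where $B$ has the columns (\ref{eq:brackets}), evaluated at $x_{0}$, and $D$ has formal rank at most $\ell me$.

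\emph{Step 2: Relations for a fixed sampling time.} Let $T=T_{\kappa}$ with $\kappa$ large, and substitute the series of Section~\ref{sec:shifts} for $Z$. Choose
\begin{equation}
0\leq p<q\leq\ell-e-1\,.\label{eq:pq}
\end{equation}
By Lemma~\ref{lem:extreme}, $z(0)$ does not involve $t_{p}$. The chain rule gives
\[
\partial_{t_{p}}x(\ell)=T\sum_{i,\mu}G_{i\mu}\,\partial_{t_{p}}u^{\mu}(i)\,,
\]
where $G_{i\mu}$ is evaluated at $(x(\ell),\xi(i),u(i),\ldots,u(\ell-1))$. We differentiate this identity with respect to $s_{q}$. By Lemma~\ref{lem:extreme}, $x(\ell)$ does not involve $s_{q}$. Hence neither the left-hand side nor the first argument of $G_{i\mu}$ contributes, and we obtain
\begin{equation}
\sum_{i<j}\sum_{\mu,\nu}C_{i\mu j\nu}\,\partial_{t_{p}}u^{\mu}(i)\,\partial_{s_{q}}u^{\nu}(j)\in\mathcal{V}\,.\label{eq:relation}
\end{equation}
Here $\mathcal{V}$ is the span over $\mathcal{K}$ of all vectors
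\[
G_{i\mu}\,,\quad\partial_{\xi_{i}^{\alpha}}G_{i\mu}\,,\quad\partial_{u_{i}^{\nu}}G_{i\mu}\,.
\]
This space does not depend on $p$ or $q$, and its dimension is at most $\ell m(1+e+m)$.

Write (\ref{eq:relation}) as $C\Theta^{pq}\in\mathcal{V}$, where the vector $\Theta^{pq}$ consists of the blocks
\[
\Theta_{ij}^{pq}=\partial_{t_{p}}u(i)\otimes\partial_{s_{q}}u(j)\,,\quad i<j\,.
\]
By (\ref{eq:extreme}), such a block vanishes unless $p\leq i$ and $j\leq q$. The block $\Theta_{pq}^{pq}$ is nonzero, since $\mathcal{K}$ is a field. In a nontrivial linear combination of the $\Theta^{pq}$, choose a pair $(p,q)$ with nonzero coefficient for which $q-p$ is maximal. No other term contributes to the block with index $(p,q)$, so the combination is not zero. Thus the $\binom{\ell-e}{2}$ vectors $\Theta^{pq}$ with (\ref{eq:pq}) are linearly independent. Since $C$ maps them into $\mathcal{V}$, its rank over $\mathcal{K}$ is at most
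\[
\rho=m^{2}\binom{\ell}{2}-\binom{\ell-e}{2}+\ell m(m+e+1)\,.
\]

\emph{Step 3: The limit.} By Lemma~\ref{lem:formal}(iii), $C(\cdot,T_{\kappa})$ has formal rank at most $\rho$ at the point given by the $\kappa$-th equilibrium. The parameterization no longer appears in this statement. By Lemma~\ref{lem:formal}(i), the same bound holds for $C(\cdot,0)$ at $(x_{*},\xi_{*},u_{*},\ldots,u_{*})$. By (\ref{eq:BD}), the formal rank of $B$ there is at most $\rho+\ell me$. Finally, $B$ is analytic on the connected set $\mathcal{X}\times\mathcal{U}^{\ell}$, so Lemma~\ref{lem:formal}(ii) gives $\rank B\leq\rho+\ell me$ everywhere. This is the claim.
\end{proof}

\begin{cor}\label{cor:obstruction}
Let
\begin{equation}
\ell=2m(m+2e+1)+2e+2\,.\label{eq:ell}
\end{equation}
If the brackets (\ref{eq:brackets}) are linearly independent for one choice of $x,u_{0},\ldots,u_{\ell-1}$, then no discretization of (\ref{eq:cont}) with at most $e$ auxiliary states is parameterizable.
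\end{cor}

\begin{proof}
We have $\binom{\ell-e}{2}\geq\tfrac{1}{2}\ell(\ell-2e-1)>\ell m(m+2e+1)$. Thus (\ref{eq:count}) is positive, and it remains so if $e$ is decreased while $\ell$ is kept fixed.
\end{proof}

\subsection{Flat Systems with Independent Brackets}

Let $m\geq2$ and $e\geq0$. Define $\ell$ by (\ref{eq:ell}), and fix $N\geq m^{2}\ell^{2}$. Let $\mathcal{P}$ be the space of $\mathbb{R}^{m-1}$-valued polynomials of degree less than $N$ in a variable $\tau$. Let $\mathcal{Q}$ be the finite-dimensional space of symmetric bilinear maps on $\mathcal{P}$ whose values are $\mathbb{R}^{m-1}$-valued polynomials of degree at most $2N+1$. For $Q\in\mathcal{Q}$, $\theta\in\mathcal{P}$ and $v\in\mathbb{R}$, put
\[
h_{i}(\theta,v)=\partial_{\tau}^{i}\bigl(\theta+\tfrac{1}{2}Q(\theta,\theta)\bigr)\big|_{\tau=v}\,.
\]
We consider the system
\begin{equation}
\begin{aligned}\dot{y} & =(h_{0},v)\\
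(\partial_{\theta}h_{i})\,\dot{\theta} & =h_{i+1}\,,\quad i=0,\ldots,N-2\\
(\partial_{\theta}h_{N-1})\,\dot{\theta} & =w
\end{aligned}
\label{eq:big}
\end{equation}
with state $x=(y,\theta)\in\mathbb{R}^{m}\times\mathcal{P}$ and input $u=(w,v)\in\mathbb{R}^{m-1}\times\mathbb{R}$. Its dimension is $n=m+(m-1)N$.

To solve (\ref{eq:big}) for $\dot{\theta}$, let $J_{v}$ map a polynomial to its Taylor polynomial of degree $N-1$ at $\tau=v$. With the unit vectors $\varepsilon_{\mu}$ of $\mathbb{R}^{m-1}$, put
\[
k_{\mu}(v)=\varepsilon_{\mu}\frac{(\tau-v)^{N-1}}{(N-1)!}\,,\quad\mu=1,\ldots,m-1\,.
\]
The vector $(\partial_{\theta}h_{i})\dot{\theta}$ is the $i$-th derivative of $\dot{\theta}+Q(\theta,\dot{\theta})$ at $\tau=v$. Hence the last two lines of (\ref{eq:big}) are equivalent to
\[
\dot{\theta}+J_{v}Q(\theta,\dot{\theta})=\sum_{i=0}^{N-2}h_{i+1}\frac{(\tau-v)^{i}}{i!}+\sum_{\mu<m}w^{\mu}k_{\mu}\,.
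\]
At $\theta=0$, the linear map on the left is the identity. So (\ref{eq:big}) defines a rational system (\ref{eq:cont}) which is analytic for $\theta$ in a small ball and $u\in\mathcal{U}=\mathbb{R}^{m-1}\times(-1,\ell)$. The origin is an equilibrium at which $\rank\partial_{u}f=m$. The first sum equals $\partial_{\tau}\theta$ up to quadratic terms in $\theta$, and therefore
\begin{equation}
\dot{\theta}=\partial_{\tau}\theta+\sum_{\mu<m}w^{\mu}\bigl(k_{\mu}-J_{v}Q(\theta,k_{\mu})\bigr)+O(|\theta|^{2})\,.\label{eq:bigexp}
\end{equation}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $m\geq2$, $e\geq0$, and let $N$ be as above. For every $Q\in\mathcal{Q}$, the system (\ref{eq:big}) is $x$-flat around the origin. For every $Q$ outside a proper algebraic subset of $\mathcal{Q}$, none of its discretizations with at most $e$ auxiliary states is parameterizable. In particular, for all sufficiently small $T>0$, such a discretization is neither flat nor linearizable by a regular dynamic feedback around any equilibrium near $(x_{*},\xi_{*},u_{*})$.
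\end{thm}

\begin{proof}
\emph{Flatness.} Since $\partial_{v}h_{i}=h_{i+1}$, the trajectories of (\ref{eq:big}) satisfy
\begin{equation}
\begin{aligned}\dot{h}_{i} & =(1+\dot{v})h_{i+1}\,,\quad i=0,\ldots,N-2\\
\dot{h}_{N-1} & =w+\dot{v}h_{N}\,.
\end{aligned}
\label{eq:chain}
\end{equation}
The derivative $\dot{y}$ gives $h_{0}$ and $v$, and (\ref{eq:chain}) then gives $h_{1},\ldots,h_{N-1}$. By the inverse function theorem, these determine $\theta$ near the origin. The last equation gives $w$. Thus $y$ is a flat output.

\emph{Brackets.} We apply Corollary~\ref{cor:obstruction} at $x=0$ with $u_{i}=(\varepsilon_{1},i)$, $i=0,\ldots,\ell-1$. Since $\dot{\theta}$ does not depend on $y$, it suffices to show that the $\theta$-components of the brackets are independent, and these can be computed from (\ref{eq:bigexp}). Put $k_{m}=\partial_{v}k_{1}$, and let
\[
J_{v}'q=\partial_{v}(J_{v}q)=q^{(N)}(v)\frac{(\tau-v)^{N-1}}{(N-1)!}\,.
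\]
Up to $O(|\theta|^{2})$, the $\theta$-component of $\gamma_{i\mu}$ is
\[
k_{\mu}(i)-J_{i}Q(\theta,k_{\mu}(i))-\delta_{\mu m}J_{i}'Q(\theta,k_{1}(i))
\]
for all $\mu=1,\ldots,m$, with the Kronecker symbol $\delta_{\mu m}$. With $q_{i\mu j\nu}=Q(k_{\mu}(i),k_{\nu}(j))$, the $\theta$-component of $[\gamma_{i\mu},\gamma_{j\nu}]$ at $x=0$ is therefore
\begin{equation}
(J_{i}-J_{j})q_{i\mu j\nu}+\delta_{\mu m}J_{i}'q_{i1j\nu}-\delta_{\nu m}J_{j}'q_{i\mu j1}\,.\label{eq:bigbracket}
\end{equation}

Since $\dim\mathcal{P}\geq m^{2}\binom{\ell}{2}$, we can choose linearly independent elements $E_{i\mu j\nu}\in\mathcal{P}$, $i<j$. Hermite interpolation at the two points $i$ and $j$ gives polynomials $q_{i\mu j\nu}$ of degree at most $2N+1$ with
\[
\begin{gathered}J_{i}q_{i\mu j\nu}=E_{i\mu j\nu}\,,\qquad J_{j}q_{i\mu j\nu}=0\,,\\
q_{i\mu j\nu}^{(N)}(i)=q_{i\mu j\nu}^{(N)}(j)=0\,.
\end{gathered}
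\]
Because $N\geq2\ell$, the $2\ell$ polynomials $(\tau-i)^{N-1}$ and $(\tau-i)^{N-2}$ are linearly independent. Indeed, up to nonzero row and column factors, their coefficients form a confluent Vandermonde matrix. Hence the $m\ell$ vectors $k_{\mu}(i)$ are independent, and there is a $Q\in\mathcal{Q}$ that takes the chosen values $q_{i\mu j\nu}$. For this $Q$, the vectors (\ref{eq:bigbracket}) are the $E_{i\mu j\nu}$.

Finally, (\ref{eq:bigbracket}) is linear in $Q$. Thus some maximal minor is a nonzero polynomial on $\mathcal{Q}$. Outside its zero set, Corollary~\ref{cor:obstruction} and Lemma~\ref{lem:param} apply.
\end{proof}

For $m=2$ we may take $n=2+4(10e+14)^{2}$. So even for $x$-flat systems with two inputs, a general method for constructing flat discretizations would need a number of auxiliary states that grows at least like $\sqrt{n}$.

\begin{rem}
Theorem~\ref{thm:main} is compatible with the construction in \cite{JNMB}. If $v$ is made a state and $\dot{v}$ a new input, then (\ref{eq:chain}) is triangular, and the Euler method in the coordinates $(y,v,h_{0},\ldots,h_{N-1})$ gives a forward-flat model, as in \cite{Crane}. That model is consistent with the prolonged system, in which $v$ changes by $O(T)$ per step. It is not of the form (\ref{eq:scheme}) with the original input $(w,v)$.
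\end{rem}

\section{Examples with Seven States}\label{sec:examples}

Without auxiliary states, a closer look at two consecutive steps leads to much smaller examples.

\subsection{A Condition for Two Input Values}

For $b\in\mathbb{C}^{m}$, put $\gamma_{b}(x,u)=\partial_{u}f(x,u)\,b$ and define the $n\times2m$ matrix
\[
M_{b}(x,u)=(\partial_{u}f,\ \partial_{u}\gamma_{b})\,.
\]

\begin{prop}\label{prop:two}
Suppose that the analytic system (\ref{eq:cont}) has a parameterizable discretization without auxiliary states. Then for all $x\in\mathcal{X}$ and $u,u'\in\mathcal{U}$ there are nonzero $a,b\in\mathbb{C}^{m}$ such that $M=M_{b}(x,u)$ and $M'=M_{a}(x,u')$ satisfy
\begin{equation}
\begin{gathered}\rank M\leq2m-1\,,\qquad\rank M'\leq2m-1\,,\\
\rank\bigl(M,M',[\gamma_{b}(\cdot,u),\gamma_{a}(\cdot,u')](x)\bigr)\leq4m-2\,.
\end{gathered}
\label{eq:two}
\end{equation}
\end{prop}

\begin{proof}
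Write the discretization as $x^{+}=F(x,u,T)$, and define
\[
\begin{aligned}G^{+}(x,u,T) & =T^{-1}\partial_{u}F(\bar{x},u,T)\,,\\
G^{-}(x,u,T) & =T^{-1}\bigl((\partial_{x}F)^{-1}\partial_{u}F\bigr)(x,u,T)\,,
\end{aligned}
\]
where $\bar{x}$ is the solution of $F(\bar{x},u,T)=x$. Both matrices are smooth and equal $\partial_{u}f$ at $T=0$.

Fix $T=T_{\kappa}$ with $\kappa$ large, and substitute the series $x=x(1)$, $u=u(0)$ and $u'=u(1)$. Put $b=\partial_{t_{0}}u$ and $a=\partial_{s_{1}}u'$. These vectors are nonzero by (\ref{eq:extreme}). By Lemma~\ref{lem:extreme}, $x(0)$ does not involve $t_{0}$ and $x(2)$ does not involve $s_{1}$. Differentiating the system equations therefore gives
\begin{equation}
\partial_{t_{0}}x=TG^{+}(x,u)b\,,\quad\partial_{s_{1}}x=-TG^{-}(x,u')a\,.\label{eq:pm}
\end{equation}
Form $M$, $M'$ and the bracket in (\ref{eq:two}) with $G^{+}(x,u)$ and $G^{-}(x,u')$ in place of $\partial_{u}f(x,u)$ and $\partial_{u}f(x,u')$, treating $a$ and $b$ as constants.

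By Lemma~\ref{lem:extreme}, $x$ involves neither $s_{0}$ nor $t_{1}$. Differentiating the first identity of (\ref{eq:pm}) with respect to $s_{0}$ and the second with respect to $t_{1}$ yields
\[
M\begin{pmatrix}\partial_{s_{0}}b\\
\partial_{s_{0}}u
\end{pmatrix}=0\,,\qquad M'\begin{pmatrix}\partial_{t_{1}}a\\
\partial_{t_{1}}u'
\end{pmatrix}=0\,.
\]
Both relations are nontrivial by (\ref{eq:extreme}). Next, we insert (\ref{eq:pm}) into $\partial_{s_{1}}\partial_{t_{0}}x=\partial_{t_{0}}\partial_{s_{1}}x$. The terms with $x$-derivatives of $G^{\pm}$ combine to $T^{2}[G^{+}b,G^{-}a]$, and all other terms lie in the column span of $(M,M')$. Thus the three conditions (\ref{eq:two}) hold over $\mathcal{K}$.

These conditions are polynomial equations that are homogeneous in $a$ and in $b$. Their remaining variables $c$ are the entries of $G^{+}(x,u)$, $G^{-}(x,u')$ and their first derivatives. Hence the polynomials $\Psi_{l}(c)$ of Section~\ref{sec:notation} vanish in $\mathcal{K}$. Since $\partial_{x}F$ is invertible, $(x,u,u')$ is related to $(x(0),u(0),u(1))$ by a local diffeomorphism. So, by Lemma~\ref{lem:formal}(iii), the functions $\Psi_{l}(c(x,u,u',T_{\kappa}))$ have zero Taylor series at the $\kappa$-th equilibrium. By Lemma~\ref{lem:formal}(i) and (ii), the functions $\Psi_{l}(c(x,u,u',0))$ vanish on $\mathcal{X}\times\mathcal{U}^{2}$. The elimination theorem over $\mathbb{C}$ completes the proof.
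\end{proof}

\subsection{A Family of Flat Systems}

Let $S$ be the $4\times4$ matrix with ones on the superdiagonal and zeros elsewhere, let $\varepsilon_{4}=(0,0,0,1)^{\top}$, and put
\[
k(v)=\exp(vS)\varepsilon_{4}=(\tfrac{1}{6}v^{3},\tfrac{1}{2}v^{2},v,1)^{\top}.
\]
Let $\phi(\eta,v)$ be analytic near the origin with
\begin{equation}
\phi(0,v)=0\,,\qquad\partial_{\eta}\phi(0,0)\neq0\,.\label{eq:phi}
\end{equation}
For $\chi\in\mathbb{R}^{4}$, define
\[
\pi=\int_{0}^{v}\phi(\eta,\sigma)k(\sigma)\,\mathrm{d}\sigma\,,\quad\zeta=\exp(-vS)(\chi-\pi)\,.
\]
We consider the system
\begin{equation}
\begin{aligned}\dot{x}^{1} & =v\\
\dot{x}^{2} & =\zeta^{1}+\tfrac{1}{2}v^{2}\\
\dot{\chi} & =S(\chi-\pi)+\phi(\eta,v)k(v)+w\,\partial_{\eta}\pi\\
\dot{\eta} & =w
\end{aligned}
\label{eq:seven}
\end{equation}
with state $(x^{1},x^{2},\chi,\eta)\in\mathbb{R}^{7}$ and input $(w,v)$.

\begin{thm}\label{thm:family}
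For every analytic $\phi$ with (\ref{eq:phi}), the system (\ref{eq:seven}) is flat around the origin with the flat output $(x^{1},x^{2})$. For discretizations around the origin without auxiliary states, the following are equivalent.
\begin{enumerate}
\item There is a flat discretization.
\item There is a parameterizable discretization.
\item Near the origin, $\phi$ is a product $\alpha(\eta)\beta(v)$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\partial_{v}\pi=\phi k$, the trajectories of (\ref{eq:seven}) satisfy
\[
\dot{\zeta}=(1-\dot{v})(S\zeta+\phi\,\varepsilon_{4})\,.
\]
The derivatives of $x^{1}$ and $x^{2}$ give $v$ and $\zeta^{1}$, and this equation then gives $\zeta^{2},\zeta^{3},\zeta^{4}$ and $\phi$. By (\ref{eq:phi}) we can solve for $\eta$. Finally, $\chi=\exp(vS)\zeta+\pi$ and $w=\dot{\eta}$. This proves flatness. By Lemma~\ref{lem:param}, (i) implies (ii).

\emph{(ii) implies (iii).} We denote partial derivatives by subscripts. The right-hand side $f$ of (\ref{eq:seven}) satisfies
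\[
f_{w}=(0,0,\pi_{\eta},1)\,,\quad f_{wv}=(0,0,\phi_{\eta}k,0)\,,\quad f_{ww}=0\,.
\]
At the origin, $f_{v}=(1,0,0,0)$ and $f_{vv}=(0,1,0,0)$. We choose $\mathcal{X}\times\mathcal{U}$ as a small box on which $f_{w},f_{v},f_{wv},f_{vv}$ are independent, $\phi_{\eta}\neq0$, and the second component of $f_{vv}$ is positive.

For $b=(b^{1},b^{2})$, the columns of $M_{b}$ are
\[
f_{w}\,,\quad f_{v}\,,\quad b^{2}f_{wv}\,,\quad b^{1}f_{wv}+b^{2}f_{vv}\,.
\]
They are independent if $b^{2}\neq0$. So in Proposition~\ref{prop:two} we may take $a=b=(1,0)$. The last condition of (\ref{eq:two}) then says that seven vectors are dependent: the values of $f_{v},f_{w},f_{wv}$ at $u$ and at $u'$, and the bracket
\[
\bigl(0,0,\pi_{\eta\eta}(\eta,v')-\pi_{\eta\eta}(\eta,v),0\bigr)\,.
\]
Let $v<v'$. The projections of the two vectors $f_{v}$ to the first two coordinates are independent, and those of the other five vectors vanish. Among these five, only the two vectors $f_{w}$ have a nonzero last component. Hence
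\[
k(v)\,,\quad k(v')\,,\quad\int_{v}^{v'}\!\phi_{\eta}k\,\mathrm{d}\sigma\,,\quad\int_{v}^{v'}\!\phi_{\eta\eta}k\,\mathrm{d}\sigma
\]
are dependent in $\mathbb{R}^{4}$. Applying a common nonzero annihilating covector to $k(\sigma)$ gives a real polynomial $P\neq0$ of degree at most three with $P(v)=P(v')=0$ and
\begin{equation}
\int_{v}^{v'}P\phi_{\eta}\,\mathrm{d}\sigma=\int_{v}^{v'}P\phi_{\eta\eta}\,\mathrm{d}\sigma=0\,.\label{eq:moments}
\end{equation}

Put $\omega=\phi_{\eta\eta}/\phi_{\eta}$, and suppose that $\omega_{v}$ does not vanish identically. Choose $\eta$, $v$ and $v'$ such that $\omega(\eta,\cdot)$ is strictly monotonic on $[v,v']$. By the first equation of (\ref{eq:moments}), $P$ changes sign at a point $\sigma_{0}\in(v,v')$. This is its only zero in the open interval. Then
\[
P\phi_{\eta}\bigl(\omega-\omega(\eta,\sigma_{0})\bigr)
\]
has constant sign and is not identically zero, whereas its integral vanishes by (\ref{eq:moments}). This contradiction shows that $\partial_{v}\partial_{\eta}\log|\phi_{\eta}|=0$. So $\phi_{\eta}$ is a product, and (iii) follows from $\phi(0,v)=0$.

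\emph{(iii) implies (i).} By (\ref{eq:phi}), we can use $\bar{\eta}=\alpha(\eta)$ as a state and $\bar{w}=\alpha'(\eta)w$ as an input. With $q=(x^{2},\chi,\bar{\eta})\in\mathbb{R}^{6}$, the system becomes
\[
\dot{x}^{1}=v\,,\qquad\dot{q}=A(v)q+B(v)\bar{w}+c(v)\,.
\]
For $v=0$, the second equation is a chain of integrators with nonzero gains. Hence $(A(0),B(0))$ is controllable. The Euler method in these coordinates is a discretization of (\ref{eq:seven}). It has the form
\[
\begin{aligned}x^{1}(i+1) & =x^{1}(i)+Tv(i)\\
q(i+1) & =A_{i}q(i)+B_{i}\bar{w}(i)+c_{i}\,,
\end{aligned}
\]
where $A_{i},B_{i},c_{i}$ depend on $v(i)$. Fix $T>0$. We use the standard controller form of a linear time-varying system. For sequences $v$ near zero, the matrix
\[
(B_{i-1},\ A_{i-1}B_{i-2},\ \ldots,\ A_{i-1}\cdots A_{i-5}B_{i-6})
\]
is invertible. Let $\lambda_{i}$ be the last row of its inverse, and put
\[
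y^{1}(i)=x^{1}(i)\,,\qquad y^{2}(i)=\lambda_{i}q(i)\,.
\]
The sequence $y^{1}$ determines $v$. For $j=0,\ldots,5$, the value $y^{2}(i+j)$ is the sum of $\lambda_{i+j}A_{i+j-1}\cdots A_{i}\,q(i)$ and a function of finitely many values of $v$. The six row vectors in these expressions are independent for $v=0$, where they give the transformation to controller form. So they are independent for $v$ near zero as well. Moreover, $\bar{w}(i)$ enters $y^{2}(i+6)$ with coefficient one. Consequently, $y^{2}(i),\ldots,y^{2}(i+6)$ can replace $q(i)$ and $\bar{w}(i)$ as coordinates, and the equation for $q$ becomes a shift register. Thus $y$ is a flat output.
\end{proof}

\begin{example}
For $\phi=\eta+v\eta^{2}$ we obtain
\begin{multline*}
\pi=\eta\,(\tfrac{1}{24}v^{4},\tfrac{1}{6}v^{3},\tfrac{1}{2}v^{2},v)^{\top}\\
+\eta^{2}(\tfrac{1}{30}v^{5},\tfrac{1}{8}v^{4},\tfrac{1}{3}v^{3},\tfrac{1}{2}v^{2})^{\top}.
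\end{multline*}
Then (\ref{eq:seven}) is a polynomial system with seven states, two inputs and the flat output $(x^{1},x^{2})$. Since $\phi$ is not a product, no discretization without auxiliary states is flat or linearizable by a regular dynamic feedback near the origin for small $T$. For $\phi=\eta$, in contrast, the Euler discretization is flat for every $T>0$, with a flat output that involves backward-shifts of $v$.
\end{example}

\section{Conclusion}

A flat discretization forces linear relations between the brackets of the input vector fields at different input values, and flat continuous-time systems can violate these relations. For every $m\geq2$ and every prescribed number of auxiliary states, this gives an $x$-flat system whose consistent discretizations all fail to be flat, or linearizable by a regular dynamic feedback, near the equilibrium for small sampling times. The coordinate choices of \cite{Crane,KSS} therefore cannot be extended to a method for all flat systems, even if backward-shifts are allowed. Two questions remain open. The first is whether a flat control-affine system can fail to have a flat discretization. Our conditions give no information in that case, since the input vector fields do not depend on $u$. The second is whether a single flat system can exclude every finite number of auxiliary states.

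\begin{thebibliography}{99}

\bibitem{AM}
E.~Aranda-Bricaire and C.H.~Moog.
Linearization of discrete-time systems by exogenous dynamic feedback.
\emph{Automatica}, 44(7):1707--1717, 2008.

\bibitem{AJLMS}
A.~Arapostathis, B.~Jakubczyk, H.-G.~Lee, S.I.~Marcus, and E.D.~Sontag.
The effect of sampling on linear equivalence and feedback linearization.
\emph{Systems \& Control Letters}, 13(5):373--381, 1989.

\bibitem{DKS}
J.~Diwold, B.~Kolar, and M.~Sch\"oberl.
A trajectory-based approach to discrete-time flatness.
arXiv:2012.08170, 2020.

\bibitem{Crane}
J.~Diwold, B.~Kolar, and M.~Sch\"oberl.
Discrete-time flatness-based control of a gantry crane.
arXiv:2108.08658, 2021.

\bibitem{Implicit}
J.~Diwold, B.~Kolar, and M.~Sch\"oberl.
Discrete-time flatness-based controller design using an implicit Euler-discretization.
arXiv:2202.07520, 2022.

\bibitem{FLMR}
M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon.
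Flatness and defect of non-linear systems: introductory theory and examples.
\emph{International Journal of Control}, 61(6):1327--1361, 1995.

\bibitem{GK}
J.W.~Grizzle and P.V.~Kokotovi\'c.
Feedback linearization of sampled-data systems.
\emph{IEEE Transactions on Automatic Control}, 33(9):857--859, 1988.

\bibitem{GM}
P.~Guillot and G.~Mill\'erioux.
Flatness and submersivity of discrete-time dynamical systems.
\emph{IEEE Control Systems Letters}, 4(2):337--342, 2020.

\bibitem{Hartshorne}
R.~Hartshorne.
\emph{Algebraic Geometry}.
Springer, New York, 1977.

\bibitem{Hilbert}
D.~Hilbert.
\"Uber den Begriff der Klasse von Differentialgleichungen.
\emph{Mathematische Annalen}, 73:95--108, 1912.

\bibitem{JS}
B.~Jakubczyk and E.D.~Sontag.
Controllability of nonlinear discrete-time systems: a Lie-algebraic approach.
\emph{SIAM Journal on Control and Optimization}, 28(1):1--33, 1990.

\bibitem{JBM}
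A.~Jindal, R.~Banavar, and D.~Mart\'in de Diego.
Constructing feedback linearizable discretizations for continuous-time systems using retraction maps.
arXiv:2305.09149, 2023.

\bibitem{JNMB}
A.~Jindal, F.~Nicolau, D.~Mart\'in de Diego, and R.~Banavar.
Constructing dynamic feedback linearizable discretizations.
arXiv:2406.00982, 2024.

\bibitem{Kaldmae}
A.~Kaldm\"ae.
Algebraic necessary and sufficient condition for difference flatness.
\emph{International Journal of Control}, 95(9), 2022.

\bibitem{KDS}
B.~Kolar, J.~Diwold, and M.~Sch\"oberl.
Necessary and sufficient conditions for difference flatness.
arXiv:1909.02868, 2019.

\bibitem{KSD}
B.~Kolar, M.~Sch\"oberl, and J.~Diwold.
Differential-geometric decomposition of flat nonlinear discrete-time systems.
arXiv:1907.00596, 2019.

\bibitem{KSS}
B.~Kolar, J.~Schrotshamer, and M.~Sch\"oberl.
A dual geometric test for forward-flatness.
arXiv:2404.02816, 2024.

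\bibitem{Rouchon}
P.~Rouchon.
Necessary condition and genericity of dynamic feedback linearization.
\emph{Journal of Mathematical Systems, Estimation, and Control}, 4(2), 1994.

\bibitem{SKS}
J.~Schrotshamer, B.~Kolar, and M.~Sch\"oberl.
Testing backward-flatness of nonlinear discrete-time systems.
arXiv:2602.08385, 2026.

\bibitem{Sluis}
W.M.~Sluis.
A necessary condition for dynamic feedback linearization.
\emph{Systems \& Control Letters}, 21(4):277--283, 1993.

\end{thebibliography}

\end{document}
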